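# Minimizing the overall movement to an independent set: claw-free versus bipartite graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pebbles placed on a graph must be moved to distinct, pairwise non-adjacent vertices. Bilò, Gualà, Leucci and Proietti showed that the *maximum* movement can be minimized up to an additive term of 1 whenever a maximum independent set can be computed, for instance on bipartite and on claw-free graphs. We ask how well the *overall* movement can be approximated on these two classes, and find that they lie far apart. On claw-free graphs we give a polynomial-time constant-factor approximation. On line graphs we obtain the factor 2, and we exclude an approximation scheme unless P = NP. On bipartite graphs, even of maximum degree 3, the Exponential Time Hypothesis rules out a ratio of $n^{1/(\log\log n)^{\gamma}}$, for some constant $\gamma>0$. This lower bound also holds for the number of moved pebbles.

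## 1 Introduction

Robots or sensors that interfere with their neighbours have to be spread out before they can work. If each has its own battery, the longest trip is what matters. If they draw on a common supply, it is the sum of the trips. The two measures tolerate very different errors. One unnecessary step by every robot hardly affects the first, but it can ruin the second when only a few robots needed to move.

We model the robots as $k$ *pebbles* on a graph with $n$ vertices, to be moved to an independent set of size $k$. The problems of minimizing the maximum movement, the overall movement and the number of moved pebbles are called Ind-Max, Ind-Sum and Ind-Num. We write $c^*$ for the optimum. Since feasibility alone is NP-hard on general graphs, we consider classes on which a maximum independent set is easy to find. Our question is whether Ind-Sum can then be approximated well.

**Related work.** Movement problems were introduced by Demaine et al. [4]; see [1, 5] for later approximation and parameterized results. Bilò, Gualà, Leucci and Proietti [2] proved that any independent set can be pushed into a prescribed maximum independent set with at most one step per pebble. From this they obtained a solution of measure at most $c^*+1$ for Ind-Max on perfect and on claw-free graphs. They also solved Ind-Sum and Ind-Num on trees, proved Ind-Max and Ind-Sum NP-hard on bipartite graphs, and left open the complexity of Ind-Num on bipartite graphs. They did not study the approximability of Ind-Sum. For that problem their argument gives $c^*+k$, and hence only a ratio of $O(k)$.

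With distinct start vertices, Ind-Sum is the optimization form of *Independent Set Discovery* under token sliding [8, 12]. That problem is W[1]-hard in the number of slides on 2-degenerate bipartite graphs [8]. It is NP-hard on chordal graphs [19], and also on line graphs, where it is called *Matching Discovery* [10]. Exact algorithms are known for bounded treewidth [8, 3], for split graphs [19], and, with parameter $k$, for biclique-free graphs [12]. We know of no earlier constant-factor approximation, even for line graphs, and of no super-constant lower bound for bipartite graphs.

Maximum-weight independent sets of claw-free graphs can be found in polynomial time [14, 15]. Faenza, Oriolo and Stauffer [7] do so by cutting the graph into *strips* and replacing each strip with a matching gadget of constant size; see also [16]. We use their decomposition and this general strategy. Their gadgets do not suffice here, since any number of pebbles may enter a strip, and the cost depends on where they come from and how deep they go.

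**Our results.** We first show that an easy maximum independent set problem is not enough. On bipartite graphs of maximum degree 3, Ind-Sum and Ind-Num are as hard to approximate as Smallest $m$-Edge Subgraph, up to a constant factor and a polynomial increase in size. Under the Exponential Time Hypothesis (ETH) this excludes an almost polynomial ratio. The reduction also gives the NP-hardness of Ind-Num asked for in [2].

On line graphs we compute a solution of measure at most $c^*+k^*\le 2c^*$, where $k^*$ is the number of pebbles moved by an optimal solution. Thus the extra step is paid only for pebbles that move anyway. The idea is to let the two halves of a pebble travel separately. We also show that there is no approximation scheme unless P = NP.

Our main result is a deterministic polynomial-time $O(1)$-approximation for Ind-Sum on all claw-free graphs. The constant and the degree of the polynomial are large, and we do not optimize them. By the two lower bounds, the ratio cannot be brought arbitrarily close to 1 unless P = NP, and under ETH the claw $K_{1,3}$ cannot be replaced by $K_{1,4}$, even within bipartite graphs.

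Section 2 fixes the notation. Sections 3, 4 and 5 treat bipartite, line and claw-free graphs, and Section 6 lists some open questions. Table 1 gives an overview.

| | Ind-Max | Ind-Sum | Ind-Num |
|---|---|---|---|
| bipartite | $c^*+1$ [2] | NP-hard [2]; **ratio $n^{1/(\log\log n)^\gamma}$ excluded under ETH** | **NP-hard; same ratio excluded under ETH** |
| line | $c^*+1$ [2] | NP-hard [10]; **ratio 2; no PTAS unless P = NP** | polynomial (Remark 1) |
| claw-free | $c^*+1$ [2] | **ratio $O(1)$** | polynomial (Remark 1) |

*Table 1. Results of this paper are in bold.*

## 2 Formal definitions

An instance consists of a connected, unweighted, undirected graph $G$ on $n$ vertices, a set $P$ of $k\le n$ pebbles, and a start function $\sigma:P\to V(G)$, not necessarily injective. A solution is an injective function $\mu:P\to V(G)$ whose image is independent. Ind-Sum minimizes $\sum_p d_G(\sigma(p),\mu(p))$, and Ind-Num minimizes $|\{p:\sigma(p)\ne\mu(p)\}|$. On all our classes feasibility can be tested in polynomial time, so we assume it. We write $U^*$ for the image of an optimal solution.

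A graph is *claw-free* if it has no induced $K_{1,3}$. A *net* is a triangle with a pendant vertex attached to each corner, and a graph is *net-free* if it has no induced net.

We identify vertices, sets and multisets of vertices with their vectors in $\mathbb R^{V(G)}$, and put $s=\sum_p\sigma(p)$. If the coordinates of $z$ sum to zero, let $\|z\|$ be the least cost of a flow with net inflow $z$, where one unit of flow on one edge costs 1. This is a norm, and $|z|_1\le2\|z\|$. For multisets $X,Y$ of equal size, $\|X-Y\|$ is the least total distance of a bijection between them. In particular, $c^*=\|U^*-s\|$ for Ind-Sum.

**Lemma 1.** *Let $U$ be independent, and let $\varphi\ge0$ be a real vector with $\|U-s-\varphi\|\le t$. Then a minimum-cost assignment of the pebbles to distinct vertices of $U$ has cost at most $t$.*

*Proof.* Transport $s+\varphi$ to $U$ optimally and discard the mass coming from $\varphi$. What remains is a fractional assignment, and the assignment polytope is integral. ∎

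**Lemma 2** ([2, Lemma 3]). *Let $M$ be a maximum independent set of a graph, and let $J$ be any independent set. There is an injection $f:J\to M$ such that each $v\in J$ is equal or adjacent to $f(v)$.*

Such an injection can be found by bipartite matching.

Given independent sets $I,U$ and a component $\Gamma$ of $G[I\triangle U]$, put $\chi_\Gamma=(U\cap\Gamma)-(I\cap\Gamma)$. The *balance* $e_\Gamma$ is the sum of the coordinates of $\chi_\Gamma$. To *exchange* $\Gamma$ is to replace $I$ by $I\triangle\Gamma$. Exchanging any set of components preserves independence.

If $G$ is claw-free, then $\Gamma$ is an alternating path or cycle. Hence $e_\Gamma\in\{-1,0,1\}$, and
$$\|\chi_\Gamma-e_\Gamma v\|\le|\Gamma|\qquad\text{for every }v\in\Gamma, \tag{1}$$
because at most one unit has to cross each edge of a spanning path of $\Gamma$.

All constants hidden in $O(\cdot)$ are absolute.

## 3 Independency motion problems on bipartite graphs

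For a graph $F$ and an integer $1\le m\le|E(F)|$, let $\beta(F,m)$ be the least number of vertices spanning at least $m$ edges. We offer one free place for each edge of $F$ and charge for each endpoint used. Counting edges against vertices in this way is familiar from parameterized reductions from Clique [8, 9]. The difficulty at degree 3 is that a solution could dodge the charge by removing a few pebbles from a bottleneck. Our gadget is a cylinder, which has no bottleneck.

**Lemma 3.** *Let $F$ be connected with $N\ge3$ vertices, let $\beta=\beta(F,m)$, and let $L=8N^4$. In polynomial time one can build an instance with distinct start vertices, on a bipartite graph of maximum degree 3 with $O(N^5)$ vertices, such that:*

1. *some solution has overall movement at most $(\beta+\frac14)L$;*
2. *every solution moves at least $(\beta-\frac14)L$ pebbles.*

*Proof.* Identify $V(F)$ with $\mathbb Z_N$ and put $T=8N^3$.

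- For each $v\in V(F)$ create a *block* of $NT=L$ *cells* $(v,i,t)$, with row $i\in\mathbb Z_N$ and column $1\le t\le T$. A cell $d$ consists of two adjacent vertices $p_d$ and $f_d$.
- Join $f_{(v,i,t)}$ to $p_{(v,i+1,t)}$ and, if $t<T$, to $p_{(v,i,t+1)}$.
- For each $uv\in E(F)$ add a vertex $y_{uv}$ adjacent to $p_{(u,v,1)}$ and $p_{(v,u,1)}$.
- Put a pebble on every $p$-vertex and on $m$ arbitrary $y$-vertices.

The graph is connected and has maximum degree 3. The $p$-vertices form one side of a bipartition.

For the first claim, take $\beta$ vertices of $F$ spanning at least $m$ edges. In their blocks move every pebble from $p_d$ to $f_d$. Then move the $m$ pebbles on $y$-vertices to the $y$-vertices of $m$ spanned edges. The first columns and the $y$-vertices induce a connected graph with at most $3N^2$ vertices. So the cost is at most $\beta L+3N^2m\le(\beta+\frac14)L$.

For the second claim, let $U$ be the image of a solution and let $Y=\{uv:y_{uv}\in U\}$. Each cell contains at most one vertex of $U$, so exactly $|Y|-m$ cells are empty. Call $v$ *cheap* if the number of empty cells in its block is at least the number of edges of $Y$ at $v$, and *costly* otherwise. At most $|Y|-m$ edges of $Y$ have a cheap endpoint. Hence the costly vertices span at least $m$ edges, and there are at least $\beta$ of them.

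Let $v$ be costly. Its block has fewer than $N$ empty cells, and for some $uv\in Y$ row $u$ has none. Since $y_{uv}\in U$, the first cell of that row has its $f$-vertex in $U$. By induction so does every cell of the row. The same induction runs around every column with no empty cell. Thus at least $N(T-N)$ pebbles of the block have moved. In total this gives $\beta(L-N^2)\ge(\beta-\frac14)L$ pebbles. ∎

We use the following result.

**Theorem 1** (Manurangsi [13]). *There is a constant $c>0$ such that, under ETH, no polynomial-time algorithm can distinguish the following cases, given an $N$-vertex graph and an integer $\kappa$: the graph has a $\kappa$-clique; or every $\kappa$ vertices span at most $\delta\binom\kappa2$ edges, where $\delta=N^{-1/(\log\log N)^c}$.*

**Theorem 2.** *On bipartite graphs of maximum degree 3, with distinct start vertices, Ind-Sum and Ind-Num are NP-hard. There is a constant $\gamma>0$ such that, under ETH, neither is approximable in polynomial time within $n^{1/(\log\log n)^\gamma}$.*

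*Proof.* Put $m=\binom\kappa2$ with $\kappa\ge3$, and treat separately each component that has at least $m$ edges. By Lemma 3, both optima lie between $(\beta-\frac14)L$ and $(\beta+\frac14)L$, so each determines $\beta$. Since $\beta=\kappa$ exactly when the component has a $\kappa$-clique, both problems are NP-hard.

In the second case of Theorem 1, averaging over the $\kappa$-subsets of an optimal vertex set gives $\delta\binom\beta2\ge\binom\kappa2$. Hence $\beta\ge\kappa/(2\sqrt\delta)$. The optima in the two cases therefore differ by a factor $\Omega(\delta^{-1/2})$. As $n=O(N^5)$, we can take $\gamma=c+1$. ∎

## 4 Independency motion problems on line graphs

In this section $G$ is the line graph of a connected graph $H$, which can be computed from $G$ [11]. Pebbles sit on edges of $H$ and must form a matching.

### 4.1 Hardness of Ind-Sum

NP-hardness was proved in [10] by a reduction from Rainbow Matching. A construction of a similar kind preserves a gap.

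**Theorem 3.** *For some $\varepsilon>0$, it is NP-hard to approximate Ind-Sum on line graphs within $1+\varepsilon$.*

*Proof.* Let $\mathcal T\subseteq X\times Y\times Z$, where $|X|=|Y|=|Z|=m$ and every element occurs in a triple. For some $\delta>0$, it is NP-hard to distinguish instances with $m$ disjoint triples from instances with at most $(1-\delta)m$ disjoint triples [17].

The graph $H$ contains the vertices of $Y\cup Z$ and, for each $x\in X$, a vertex $v_x$ with two new pendant edges. A further vertex $v_0$ has one new pendant edge and is adjacent to every $v_x$. For each triple $t=(x,y,z)$ add a path $y\,a_t\,b_t\,z$ and the edge $v_xa_t$. Put pebbles on the $2m+1$ new pendant edges and on all edges $a_tb_t$.

A matching covers at most $m+1$ of the new leaves, and $H$ has exactly $2k-(m+1)$ other vertices. So a matching of size $k$ uses one pendant edge at $v_0$ and at each $v_x$, and covers all vertices other than the new leaves. For each triple it therefore contains either $a_tb_t$ or both $ya_t$ and $b_tz$. In the latter case call $t$ *selected*. The $m$ selected triples cover $Y$ and $Z$ exactly. If no such matching exists, the instance is negative.

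Cancel the edges common to the start and the target. Each of the $m$ pebbles on edges $a_tb_t$ of selected triples travels at least 1. The spare pebble at $v_x$ travels at least 2, and at least 3 if no selected triple contains $x$. Thus the optimum is $3m$ in the positive case and at least $(3+\delta)m$ in the negative one. ∎

### 4.2 Approximability of Ind-Sum

**Theorem 4.** *On line graphs, a solution for Ind-Sum of measure at most $c^*+k^*\le2c^*$ can be computed in polynomial time, where $k^*$ is the number of pebbles moved by any optimal solution.*

*Proof.* Let $\pi$ be the linear map sending an edge $uv$ of $H$ to $(u+v)/2$, and let $\|\cdot\|_H$ be the flow norm of $H$. For a matching $M$ of size $k$, put
$$\Phi(M)=\|\pi(M-s)\|_H+|M\setminus\sigma[P]|.$$
Adjacent edges $e,f$ satisfy $\|\pi(e-f)\|_H\le1$. Hence $\Phi(U^*)\le c^*+k^*$.

Conversely, $\|M-s\|\le\Phi(M)$. Indeed, write $M-s=z^+-z^-$ in positive and negative parts, each of mass $|M\setminus\sigma[P]|$. Take an optimal transport from $\pi z^-$ to $\pi z^+$, and split the mass at each vertex proportionally among the edges that contributed it. This gives a transport from $z^-$ to $z^+$. Each unit pays at most 1 more than before, since $d_G(e,f)\le d_H(u,v)+1$ whenever $u\in e$ and $v\in f$.

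It remains to minimize $\Phi$. Give an edge of $H$ cost 0 if it is initially occupied, and cost 1 otherwise. Join each vertex $u$ to a new vertex $u'$ at cost 0. For each pebble and each endpoint $w$ of its start edge, add a *half-pebble* vertex, joined to every $u'$ at cost $d_H(w,u)/2$. A perfect matching of this graph amounts to a matching $M$ of size $k$ in $H$ together with a bijection from the half-pebbles to $V(M)$. So a minimum-cost perfect matching [6] minimizes $\Phi$. ∎

## 5 Independency motion problems on claw-free graphs

We cut $G$ into narrow strips glued along cliques, and move the pebbles that do not fit cheaply to these cliques. We then describe each strip, up to a constant factor, by a list of prices for absorbing half-pebbles. One perfect matching computation decides where the surplus goes.

### 5.1 Thin decompositions

Take vertex-disjoint graphs, called strips, each with one or two designated nonempty cliques. Partition the designated cliques into classes, and add the edges needed to make the union of each class a clique. The result is a *composition* of the strips.

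**Theorem 5** (Faenza, Oriolo and Stauffer [7]; see also [16]). *Given a connected claw-free graph $G$, one can in polynomial time either establish that $G$ is net-free or has independence number at most 3, or write $G$ as a composition of strips, each of which is {claw, net}-free or has independence number at most 3.*

The next fact is known (see [18]). We include a proof.

**Lemma 4.** *In a {claw, net}-free graph, no three independent vertices are at the same finite distance from a vertex $v$.*

*Proof.* Suppose $y_1,y_2,y_3$ are independent and at distance $j$ from $v$, with $j$ minimum. Then $j\ge2$. Choose a neighbour $x_i$ of $y_i$ at distance $j-1$. No $x_i$ is adjacent to two of the $y$'s, as it also has a neighbour at distance $j-2$. So the $x_i$ are distinct, and by minimality we may assume that $x_1x_2$ is an edge.

If $x_3$ is adjacent to exactly one of $x_1,x_2$, that vertex is the centre of a claw. If it is adjacent to both, we have a net. So it is adjacent to neither. Let $z$ be a neighbour of $x_1$ at distance $j-2$. It is adjacent to $x_2$, since otherwise $x_1$ is the centre of a claw. The triangle $zx_1x_2$ now forms a net with $y_1$, $y_2$ and a third vertex. This vertex is $x_3$ if $j=2$, and a neighbour of $z$ at distance $j-3$ otherwise. ∎

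A *thin decomposition* of $G$ is a partition of $V(G)$ into *strips*, together with a family of cliques called *hubs*, such that:

- every edge between two different strips lies in a hub;
- every strip $S$ meets one or two hubs, in sets called the *ports* of $S$;
- every *layer* of a strip has independence number at most 8.

Here the *depth* of a vertex of $S$ is its distance in $G[S]$ from the union of the ports, and a layer is the set of vertices of $S$ of one depth. The two ports of a strip may intersect. Depths are finite because $G$ is connected.

**Lemma 5.** *A thin decomposition of a connected claw-free graph can be found in polynomial time.*

*Proof.* Apply Theorem 5. If no composition is returned, use $G$ as the only strip, with any single vertex as its designated clique. Let the hubs be the unions of the classes.

In a {claw, net}-free strip, the vertices at distance $j$ from a clique are at distance $j$ or $j+1$ from any fixed vertex of that clique. So each layer is covered by four sets to which Lemma 4 applies. For the other strips the bound is immediate. If both designated cliques of a strip belong to one class, they form a single port. The edges added between them change no depth and create no independent set. ∎

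Fix a thin decomposition. Choose a vertex in each hub as its *anchor*, and write $x_A$ for the anchor of the hub of a port $A$. A subscript $S$ on a set or vector denotes its restriction to the strip $S$.

### 5.2 Moving the surplus to the hubs

**Lemma 6.** *In polynomial time one can find an independent set $I$ and a multiset $Q$ of $k-|I|$ anchors such that $\|I+Q-s\|+|Q|=O(c^*)$.*

*Proof.* For a strip $S$, add to $G[S]$ a vertex $\omega$ adjacent to all port vertices. For $z\in\mathbb Z^S$, let $\|z\|_S$ be the flow norm in this graph, with $\omega$ absorbing or supplying any imbalance. An optimal flow from $s$ to $U^*$ restricts to these graphs, and an edge between strips is counted twice. Hence
$$\sum_S\|U^*_S-s_S\|_S\le2c^*.$$

Each layer induces at most 8 components, each of diameter at most 15. Contract them, and let $\Psi(z)$ be $|z|_1$ plus the corresponding norm of $z$ in the contracted graph. Clearly $\Psi(z)\le3\|z\|_S$. A contracted path of length $t$ lifts to a path of length at most $16t+15$, and at most $|z|_1$ unit paths are needed. Hence $\|z\|_S\le16\Psi(z)$.

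We minimize $\Psi(J-s_S)$ over independent sets $J\subseteq S$ by dynamic programming along the layers, with $\omega$ as layer $-1$. The entry for a layer records its at most 8 vertices in $J$. It also records the net flows, integers in $[-n,n]$, on the at most 64 contracted edges to the preceding layer. Independence and flow conservation involve only consecutive entries, and the cost is additive. We thus find in polynomial time a set $J_S$ with
$$\|J_S-s_S\|_S\le48\|U^*_S-s_S\|_S.$$

Decompose an optimal flow for $J_S-s_S$ into unit paths, and cut them at $\omega$. For each path starting at $\omega$, discard it and delete its endpoint from $J_S$. For each path ending at $\omega$, redirect the last step to the anchor of a hub containing the preceding vertex. Let $Q_0$ be the multiset of anchors reached, and let $J=\bigcup_SJ_S$. Both $\|J+Q_0-s\|$ and $|Q_0|$ are at most $96c^*$.

Finally, let $I$ be a maximum independent set of $G[J]$. As $J\cap U^*$ is independent,
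$$|J\setminus I|\le|J\setminus U^*|\le\|J+Q_0-U^*\|\le97c^*.$$
Every vertex of $J\setminus I$ has a neighbour in another strip, so it lies in a hub. Move its pebble to the anchor of that hub. Adding these pebbles to $Q_0$ gives $Q$. ∎

Fix $I$ and $Q$. For an independent set $U$, the *pieces* of $U$ in a strip $S$ are the components of $G[I_S\triangle U_S]$. The *weight* $w(C)$ of a piece $C$ is $|C|$ plus the least depth of a vertex of $C$.

**Lemma 7.** *There is an independent set $U$ of size $k$ such that*
$$\|U-I-Q\|+\sum_Cw(C)=O(c^*),$$
*where the sum is over all pieces. Moreover, every piece of balance $-1$ contains a vertex of $I$ that lies in a port.*

*Proof.* By Lemma 6, $\|U^*-I-Q\|=O(c^*)$. Hence
$$|U^*\triangle I|\le2\|U^*-I-Q\|+|Q|=O(c^*).$$
Choose a vertex $v_\Gamma$ in each component $\Gamma$ of $G[U^*\triangle I]$. By (1), $\|\sum_\Gamma e_\Gamma v_\Gamma-Q\|=O(c^*)$. An optimal bijection for this vector sends the elements $q$ of $Q$ to distinct components $\Gamma_q$ of balance 1. The numbers $\ell_q=d_G(q,v_{\Gamma_q})+|\Gamma_q|$ therefore sum to $O(c^*)$.

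Obtain $U$ from $I$ by exchanging only the paths $\Gamma_q$. Then $|U|=k$, and $\|U-I-Q\|\le\sum_q\ell_q$ by (1).

If $\Gamma_q$ lies in one strip, it is a single piece. Its weight is at most $\ell_q$, because any path from it to $q$ meets a port of that strip. Otherwise every piece of $\Gamma_q$ meets a port, and the weights of these pieces sum to $|\Gamma_q|$.

Finally, an end of a piece of balance $-1$ belongs to $I$, so it is not an end of $\Gamma_q$. It therefore has a neighbour in another strip and lies in a port. ∎

### 5.3 An auxiliary matching problem

We give every port a bit, so that exactly one port of each hub, its *owner*, has bit 1. A subset of a strip *respects* the bits if it avoids each port of that strip with bit 0. If we choose in each strip an independent set respecting the bits, their union is independent.

The initial owner of a hub is the port containing the vertex of $I$ in that hub, if there is one, and is arbitrary otherwise.

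Consider a strip $S$ with ports $A,B$ and initial bits $a_0,b_0$. Let $D$ be the distance between $A$ and $B$ in $G[S]$, possibly infinite. If $S$ has only one port, put $D=\infty$ and omit everything concerning $B$.

A *state* is a triple $(a,b,h)\in\{0,1\}^2\times\mathbb Z$ for which
$$g=\frac{h+(a-a_0)+(b-b_0)}2$$
is an integer. We call $h$ its *level* and $g$ its *gain*. Informally, the strip absorbs $h$ half-pebbles, and acquiring a hub supplies one more half. A state is determined by its level and either one of its bits.

A set $Z\subseteq S$ *supports* the state if $I_S\cup Z$ contains an independent set that respects $(a,b)$ and has size at least $|I_S|+g$. This can be tested in polynomial time.

**Lemma 8.** *If $Z$ supports a state of level $h$, then it supports every state of smaller level.*

*Proof.* Every state of level $h-1$ arises from the given one by flipping one bit. A flip from 0 to 1 leaves the gain unchanged, so the same set works. A flip from 1 to 0 lowers the gain by 1, and we delete the at most one vertex of the set in that port. The claim follows by induction. ∎

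Let $Z_A(r)$ be the set of vertices at distance less than $r$ from $A$ in $G[S]$. Define $Z_B(r)$ likewise, and let $Z(r)=Z_A(r)\cup Z_B(r)$. Call an integer $r\ge1$ *small* if $2r+2\le D$. We define two kinds of prices.

- For $j\ge1$, let $p_A(j)$ be the least small $r$ such that $Z_A(r)$ supports the state of level $j$ with $b=b_0$. By Lemma 8, this is defined exactly for $j=1,\dots,\nu_A$, for some $\nu_A\ge0$, and is nondecreasing in $j$. Put $p_A(j)=0$ for $-3\le j\le0$. Define $p_B$ and $\nu_B$ symmetrically, and let $\nu=\nu_A+\nu_B$.
- If $D<\infty$, let $R=\max\{D,1\}$. For a state $\theta$, let $p(\theta)$ be the least integer $r\ge R$ such that $Z(r)$ supports $\theta$, or $\infty$ if there is none.

Each port has a *wire*, which is a sequence of *switches*. Its bit enters the wire with the initial value and is flipped by every switch that is *used*. The wires of $S$ contain the following switches, in this order.

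1. The wire of $A$ has *side switches* $j=-3,\dots,\nu_A$, of price $p_A(j)$. The same holds for $B$.
2. If $D<\infty$, each wire has a *bridge switch*. The two must be used together or not at all. Their combined price is $p(\theta)$, where $\theta$ is the state of level $\nu$ with $a\equiv a_0+\nu_A+1\pmod 2$.
3. If $D<\infty$, the wire of $A$ has *joint switches* $j=\nu+1,\dots,2n+2$. Using switch $j$ to set the bit to $a$ has price $p(\theta)$, where $\theta$ is the state of level $j$ with first bit $a$.

In items 2 and 3 we call $\theta$ the *reference state*.

Given a choice of used switches, let $h_A$ be the number of used non-bridge switches on the wire of $A$, minus 4. The choice is a *plan* if exactly one port of each hub ends with bit 1 and $\sum_Ah_A=2|Q|$, the sum being over all ports of all strips. The *cost* of a plan is
$$(\text{sum of the prices paid})+(\text{number of hubs that change owner})+\Big\|\sum_Ah_Ax_A-2Q\Big\|.$$

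Let $\Delta_A$ be the final bit of $A$ minus its initial bit, and put $g_A=(h_A+\Delta_A)/2$. In a plan the $\Delta_A$ sum to zero at each hub, so
$$\sum_Ag_Ax_A=\tfrac12\sum_Ah_Ax_A. \tag{2}$$

**Lemma 9.** *A plan of minimum cost can be computed in polynomial time.*

*Proof.* We build a graph with one vertex for each hub. For the $i$-th switch of a wire, create a triangle $y_iz_iu_i$ and an edge $u_iu'_i$. Join $z_i$ to $y_{i+1}$, and join the last $z_i$ to the vertex of the hub. If the initial bit is 1, attach a pendant vertex $z_0$ to $y_1$.

In a perfect matching, read the bit entering switch $i$ as 1 exactly when $y_i$ is matched to $z_{i-1}$. Read the final bit as 1 exactly when the last edge of the wire is used. If $u_i$ is matched to $u_i'$, the bit passes unchanged. If $u_i$ is matched to $y_i$, it changes from 0 to 1. If $u_i$ is matched to $z_i$, it changes from 1 to 0. The hub vertices force exactly one final 1 per hub.

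For a non-bridge switch, put the prices on the edges $u_iy_i$ and $u_iz_i$. For two paired bridge switches, join their vertices $u'$ by an edge carrying their price. Omit edges of infinite price. The last edge of a wire costs 1 if its initial bit is 0.

Finally, create two half-pebble vertices located at each $q\in Q$, and four located at $x_A$ for each port $A$. Join each half-pebble to the vertex $u'$ of every non-bridge switch, at a cost equal to the distance from its location to the anchor of that wire. All remaining edges cost 0.

Perfect matchings now correspond to plans of finite cost, together with bijections from the half-pebbles to the used non-bridge switches. The cheapest such bijection costs $\|\sum_Ah_Ax_A-2Q\|$. So a minimum-cost perfect matching gives an optimal plan. ∎

### 5.4 From plans to solutions

A switch of price $r$ pays for rearranging everything up to depth $r$, because only $O(r)$ pebbles fit there.

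**Lemma 10.** *Let $Z$ support a state $(a,b,h)$ of gain $g$, in one of the following two situations:*

- *$Z=Z_A(r)$ and $Y=Z_A(r+1)$, where $r$ is small and $b=b_0$;*
- *$Z=Z(r)$ and $Y=Z(r+1)$, where $D<\infty$ and $r\ge R$.*

*Call $J$ admissible if it is an independent subset of $I_S\cup Z$ that agrees with $I_S$ outside $Y$. Given an admissible $J$ with $|J|\ge|I_S|+g-1$, one can find in polynomial time an admissible $J'$ respecting $(a,b)$ such that*
$$|J'|\ge\max\{|I_S|+g,\ |J|-2\}\qquad\text{and}\qquad\big\|J'-J-(|J'|-|J|)x_A\big\|=O(r).$$

*Proof.* Let $X$ be $I_S\cup Z$ without the ports of bit 0, and let $M$ be a maximum independent set of $G[X]$. Then $|M|\ge|I_S|+g$. Delete from $J$ its at most two vertices outside $X$. Map the rest into $M$ by Lemma 2, applied in $G[X]$. If the size is below $|I_S|+g$, add at most three vertices of $M$ to reach it. Call the result $J'$.

The vertices of $I_S\setminus Y$ belong to $X$ and are isolated in $G[X]$. They are therefore mapped to themselves, and all changes take place in $Y$. By thinness, at most $8(r+1)$ vertices are shifted, each along one edge. Each deleted or added vertex is within distance $2r+2$ of $x_A$. ∎

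**Lemma 11.** *From a plan of cost $t$, one can compute in polynomial time a solution of measure $O(t+c^*)$.*

*Proof.* For a strip $S$, let $t_S$ be the sum of the prices paid in $S$ plus $|\Delta_A|+|\Delta_B|$. Then $\sum_St_S\le2t$. We construct an independent set $J_S$ respecting the final bits such that, for some $\varphi_S\ge0$,
$$\|J_S-I_S-g_Ax_A-g_Bx_B-\varphi_S\|=O(t_S). \tag{3}$$
This suffices. The union $J$ of the sets $J_S$ is independent, and (2), (3) and Lemma 6 give $\|J-s-\sum_S\varphi_S\|=O(t+c^*)$. Lemma 1 then yields the solution.

*Side switches.* Suppose that $h'_A+4$ side switches are used on the wire of $A$, leaving the bit $a'$. Put $g'_A=(h'_A+a'-a_0)/2$, which is an integer.

If $h'_A\le0$, then $g'_A\le0$. We delete the vertex of $I_S\cap A$ if it exists and $a'=0$, and otherwise do nothing. When a deletion occurs, $a_0=1$ and so $g'_A\le-1$. In that case also $t_S\ge1$, since the bit either stays changed or is flipped back at a positive price.

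If $h'_A\ge1$, start from $I_S$ and apply Lemma 10 for $j=1,\dots,h'_A$, with $r=p_A(j)$ and the state of level $j$ with $b=b_0$. The radii are nondecreasing and the gain grows by at most 1 at each step, so the lemma applies. The radii sum to at most the price of the used side switches.

Do the same for $B$, again starting from $I_S$, and combine the changes. If $D<4$, there are only deletions, and a vertex deleted on both sides is counted for $A$ only. If $D\ge4$, the changes lie within distance $(D-2)/2$ of $A$ and of $B$, respectively, so they are disjoint and non-adjacent. For $D=\infty$ they lie in different components. In all cases we get an independent set respecting the current bits. Its size has changed by some $n_A\ge g'_A$ on the side of $A$, and by some $n_B\ge g'_B$ on the side of $B$.

*Bridge and joint switches.* The current state has level $h'_A+h'_B\le\nu$. Process the bridge, if it is used, and then the used joint switches in order. The bridge flips both bits and keeps the level. A joint switch flips the first bit and raises the level by 1. Each step raises the gain by at most 1.

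After each step, the current state either equals the reference state or has a smaller level. By Lemma 8 it is supported by $Z(r)$, where $r$ is the price of the step. The same lemma shows that these prices are nondecreasing, and they are at least as large as every small radius. So we can apply Lemma 10 at each step. We add the change in size to $n_A$.

Let $J_S$ be the final set, and let $\tau$ be the number of bridge and joint steps. We have
$$\|J_S-I_S-n_Ax_A-n_Bx_B\|=O(t_S),\qquad n_A+n_B\ge g_A+g_B.$$
Each of these steps lowers $n_A$ by at most 2, and raises the running values of $g_A$ and $g_B$ by at most 1. Hence $n_A-g_A$ and $n_B-g_B$ are both at least $-3\tau$.

If both differences are nonnegative, they give $\varphi_S$. Otherwise $\tau\ge1$, and we make them nonnegative by transferring at most $3\tau$ units between the anchors. This costs at most $3\tau(D+2)\le9\tau R\le9t_S$, which proves (3). ∎

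### 5.5 From solutions to plans

**Lemma 12.** *There is a plan of cost $O(c^*)$.*

*Proof.* Let $U$ be given by Lemma 7. If a hub meets $U$, let its final owner be the port containing that vertex. Otherwise keep its initial owner. At most $2|U\setminus I|=O(c^*)$ hubs change owner.

Fix a strip $S$ with final bits $a,b$. Put
$$e=|U_S|-|I_S|,\qquad h=2e-\Delta_A-\Delta_B,\qquad W=|\Delta_A|+|\Delta_B|+\sum_{C\subseteq S}w(C).$$
The values $W$ sum to $O(c^*)$ over all strips. We will choose switches of total price $O(W)$ that produce the bits $a,b$ and satisfy
$$h_A+h_B=h,\qquad\|U_S-I_S-g_Ax_A-g_Bx_B\|=O(W). \tag{4}$$
Summing over the strips then gives $\sum_Ah_A=2|Q|$, so we have a plan. By (2) and Lemma 7, its cost is $O(c^*)$.

*Classifying the pieces.* A piece $C$ lies in $Z_A(w(C))$ or in $Z_B(w(C))$, according to its nearer port. If $w(C)$ is small, call it an *$A$-piece* or a *$B$-piece* accordingly. Such a piece avoids the other port. Call the remaining pieces *long*. A long piece satisfies $D+2\le5w(C)$.

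Let $e_A$ and $e_B$ be the total balances of the $A$-pieces and the $B$-pieces, and let $\lambda$ be the number of long pieces. A port contains at most one vertex of $I$, so Lemma 7 gives $e_A,e_B\ge-1$ and $e\ge-2$. In particular, $h\ge-6$.

By (1), the balance of a piece can be carried to the anchor of its nearer port at cost $O(w(C))$. For a long piece it can be carried to $x_A$ within the same bound. Hence
$$\|U_S-I_S-(e-e_B)x_A-e_Bx_B\|=O(W). \tag{5}$$

*Bounding the side prices.* Let $m_A(r)$ be the number of $A$-pieces of weight greater than $r$. For small $r$, exchange in $I_S$ the $A$-pieces of weight at most $r$, and delete the vertex in $A$ if there is one. The resulting set has size at least $|I_S|+e_A-m_A(r)-1$. Therefore $p_A(j)$ is defined and at most $r$ whenever $1\le j\le2e_A-2m_A(r)-3$.

Taking for $r$ the largest weight of an $A$-piece gives $\nu_A\ge2e_A-3$. If there is no $A$-piece, this inequality is trivial. Moreover, for every integer $r\ge0$, at most $2m_A(r)$ of the prices $p_A(j)$ with $j\le2e_A-3$ exceed $r$. For small $r$ we have just shown this. For $r=0$ it follows from $e_A\le m_A(0)$, and for the remaining $r$ no side price exceeds $r$. Summing over $r$, we get
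$$\nu_A\ge2e_A-3,\qquad\sum_{j\le2e_A-3}p_A(j)\le2W. \tag{6}$$
The same holds for $B$. We now distinguish two cases.

*Case 1: $\lambda=0$, and $D\ge4$ or $W=0$.* Put $h_A=2e_A-\Delta_A\ge-3$, and use exactly the side switches $j\le h_A$ on the wire of $A$. If $h_A\le0$, they are free.

If $h_A\ge1$, then $W\ge1$ and so $D\ge4$. Let $r$ be the largest weight of an $A$-piece, or 1 if there is none. This $r$ is small and at most $W$. Exchanging all $A$-pieces gives a set that agrees with $U_S$ on $A$ and with $I_S$ on $B$. It shows that $Z_A(r)$ supports $(a,b_0,h_A)$. So the required switches exist, and each has price at most $W$. At most four of them have index greater than $2e_A-3$. By (6), their total price is at most $6W$.

Do the same for $B$. The final bits are correct by parity, and $g_A=e_A$, $g_B=e_B$. Thus (4) follows from (5).

*Case 2: otherwise.* Now $D$ is finite and
$$(1+\lambda)(D+2)=O(W). \tag{7}$$
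By (6) and $e_A,e_B\ge-1$, the point $(2e_A,2e_B)$ is within 3, in each coordinate, of the box $[-4,\nu_A]\times[-4,\nu_B]$. Also $|h-2e_A-2e_B|\le2\lambda+2$ and $h>-8$. Hence the box contains an integer point $(h'_A,h'_B)$ with coordinate sum $\min\{h,\nu\}$, at distance $O(1+\lambda)$ from $(2e_A,2e_B)$.

- If $h<\nu$, the box has at least two integer points with sum $h$. After shifting by $(1,-1)$ or $(-1,1)$ if necessary, we have $h'_A\equiv\Delta_A\pmod2$. Use the side switches up to $h'_A$ and up to $h'_B$, and no others.
- If $h\ge\nu$, then $(h'_A,h'_B)=(\nu_A,\nu_B)$. Use all side switches and the joint switches $\nu+1,\dots,h$, which exist since $h\le2n+2$. Use the bridge exactly when $\nu_B\not\equiv\Delta_B\pmod2$. By (6), there are $h-\nu=O(1+\lambda)$ joint switches in use.

In both cases the final state has level $h$ and one correct bit, so it is $(a,b,h)$. Furthermore $g_A+g_B=e$ and $|g_B-e_B|=O(1+\lambda)$. So (4) follows from (5) and (7).

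It remains to bound the prices. Only $O(1+\lambda)$ used side switches are not covered by (6), and each has price at most $D$. By (7), the side switches cost $O(W)$.

The reference states of the used bridge and joint switches have distinct levels, all at most $h$. If one of them has level $h$, it is $(a,b,h)$. Let $m(r)$ be the number of all pieces in $S$ of weight greater than $r$, and let $r\ge R$.

If $m(r)=0$, then $U_S$ shows that $Z(r)$ supports $(a,b,h)$. By Lemma 8, none of these prices exceeds $r$.

If $m(r)\ge1$, exchange the pieces of weight at most $r$ and delete the at most two port vertices. The resulting set has size at least $|I_S|+e-m(r)-2$. So $Z(r)$ supports every state of level at most $2e-2m(r)-6$. Since $h\le2e+2$, at most $2m(r)+8\le10m(r)$ of the prices exceed $r$.

The bridge and joint switches therefore cost at most
$$O(1+\lambda)\,R+10\sum_{r\ge R}m(r)=O(W).\qquad∎$$

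The pieces of the algorithm are now in place.

**Theorem 6.** *Ind-Sum on claw-free graphs has a deterministic polynomial-time approximation algorithm whose ratio is an absolute constant.*

*Proof.* Compute a thin decomposition by Lemma 5, the pair $(I,Q)$ by Lemma 6, and an optimal plan by Lemma 9. The plan costs $O(c^*)$ by Lemma 12. Lemma 11 turns it into a solution of measure $O(c^*)$. ∎

**Remark 1.** Ind-Num on claw-free graphs is solved exactly by a standard argument. Its optimum is $k-f(k)$, where $f(j)$ is the maximum of $|U\cap\sigma[P]|$ over independent sets $U$ of size $j$. Exchanging a component of balance 1 between optimal sets of sizes $j-1$ and $j+1$ shows that $f$ is concave. So $k$ maximizes $f(j)+\eta j$ for some integer $\eta\in[-n,n]$.

For each integer $\eta$ in this range, give weight $1+\eta$ to occupied vertices and $\eta$ to the others. Compute a smallest and a largest independent set of maximum weight [14, 15]. When their sizes enclose $k$, exchange components of balance 1 in the smaller set until it has size $k$. No exchange changes the weight, since both sets are optimal.

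## 6 Conclusions

For the maximum movement, being able to compute a maximum independent set is enough to come within one step of the optimum. For the overall movement, a constant ratio is achievable on claw-free graphs, while under ETH it is out of reach on bipartite graphs of maximum degree 3.

We do not know whether the ratio 2 can be improved on line graphs, or whether it can be attained on all claw-free graphs. The instances of Section 3 are not planar in general, so the approximability of Ind-Sum on planar bipartite graphs, and on grids in particular, is a natural next question.
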